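\documentclass[pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\N{\mathcal{N}}
\def\Q{\mathcal{Q}}
\def\G{\mathsf{G}}
\def\Ex{\mathbb{E}}
\def\Tr{\operatorname{Tr}}

\begin{document}

\title{Trade-off Capacities of Quantum Amplifier Channels with Weak Thermal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qi and Wilde determined the trade-off between classical communication, quantum communication, and entanglement for the quantum-limited amplifier. Their proof needs degradability, which thermal noise destroys. Here we treat amplifiers of any gain $\kappa>1$ whose bath photon number $N_B$ is below a small, explicit, gain-dependent bound. First, we prove that displaced thermal states achieve the exact energy-constrained capacity region outside a slab of width $O(N_B)$, in which the quantum and entanglement rates nearly sum to zero. Second, we show that they are optimal to within $O(N_B^2)$ inside the slab. Third, we show that for $\kappa>3$ and small $N_B$ a non-Gaussian ensemble beats them there, even when time sharing is allowed, so the order of the width cannot be improved. For arbitrary $N_B$ and gain close enough to one, the first result holds with a wider slab that does not depend on the energy constraint. The converse rests on a sharp multimode inequality between the entropy of the environment and that of the receiver's heterodyne outcome.
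\end{abstract}

\maketitle

\section{Introduction}

A quantum channel can carry bits and qubits at the same time, and it can generate or consume entanglement while doing so. The achievable combinations of the three rates form its triple trade-off capacity region \cite{WH12}. The general formula for this region involves an optimization over arbitrarily many channel uses, and it has been evaluated only for special channels.

Amplifiers are among the basic components of optical links. Wilde, Hayden, and Guha found an achievable region for the quantum-limited amplifier \cite{WHG12}. Qi and Wilde proved it optimal \cite{QW17}, using the one-mode entropy theorem of \cite{DTG17}. Their argument uses the Hadamard property to reduce to one channel use, and degradability to compare the receiver with the environment. Both fail once the amplifier's bath contains thermal photons, and they left that case open.

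Two lines of later work bear on the problem. Minimum output-entropy theorems are now known for many modes \cite{DP18,DP19,OAI26,BM26,GA26}. They compare a system with its image under a channel, so they do not compare the two outputs of a non-degradable amplifier. Separately, the quantum capacity has been determined at low noise, in finite dimensions \cite{Bh26,MF26} and for Gaussian channels \cite{Me26,Pi26,Zh26}. The work closest to ours is that of Pirandola \cite{Pi26}. He shows that the relative entropy to a thermal reference is no larger at the environment than at the receiver, under conditions that for amplifiers require $\kappa\le2$. This fixes the largest quantum rate. To find the trade-off, one needs the best constant in that comparison.

In this paper we find the best constant when the noise is weak and the reference is not too close to the vacuum. For every gain and sufficiently small $N_B$, this gives the exact capacity region outside a slab of width $O(N_B)$, and the whole region to within $O(N_B^2)$. We do not determine the region exactly inside the slab. We do prove that the thermal formula is false there when $\kappa>3$ and $N_B$ is small.

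Our main tool converts a comparison with a wasteful constant into one with the best constant. It repeatedly heterodynes a small fraction of the input and recenters what remains. This is modeled on classical stochastic localization \cite{El13,CE22} and is related to the estimation-theoretic converses of \cite{GWSV11}. For the wasteful comparison we adapt the method of \cite{Pi26}.

Section~\ref{sec:ent} states the entropy inequalities. Section~\ref{sec:trade} derives the capacity results and compares them with time sharing. Sections~\ref{sec:disc} and \ref{sec:conc} discuss their scope and list open questions. The appendices contain the remaining proofs.

\section{Minimum output-entropy theorems}
\label{sec:ent}

Logarithms are natural. The thermal state $\theta_N$ of mean photon number $N$ has entropy $g(N)=(N+1)\ln(N+1)-N\ln N$. A state has \emph{finite energy} if its mean total photon number $\langle\hat n\rangle$ is finite. Gaussian noise is circular, and its variance is given per complex coordinate. Differential entropies on $\mathbb C^n$ refer to the measure $d^{2n}y/\pi^n$.

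The amplifier $\N$ acts as $\hat b=\sqrt\kappa\,\hat a+\sqrt{\bar\kappa}\,\hat e^\dagger$, where $\bar\kappa=\kappa-1>0$ and $\hat e$ is in the state $\theta_{N_B}$ with $N_B>0$. Put
\begin{equation}
v=\bar\kappa(N_B+1),\qquad w=\bar\kappa N_B,\qquad \xi=1+w/\kappa .
\end{equation}
We write $A$ for the input and $B$ for the output. The output $F$ of the complementary channel $\N^c$ includes the purification of the bath. Let $Y$ be the heterodyne outcome on $B$, divided by $\sqrt\kappa$. It is distributed as the heterodyne outcome on $A$ plus independent Gaussian noise of variance $\xi-1$.

For an input $\rho$ to $n$ channel uses, denote the four entropies by $H_A(\rho)$, $H_B(\rho)$, $H_F(\rho)$, and $H_Y(\rho)$. On $\theta_N$ they equal \cite{HW01}
\begin{gather}
h_A(N)=g(N),\quad h_B(N)=g(\kappa N+v),\quad h_F(N)=g(n_1)+g(n_2),\quad h_Y(N)=1+\ln(N+\xi),\\
n_{1,2}=\tfrac12\Big[\sqrt{((\kappa+1)N+v+1)^2-4\kappa N(N+1)}-1\pm(\bar\kappa N+v)\Big].
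\end{gather}
All four functions are increasing and concave, and $h_F'\le g'$ (see Appendix~\ref{app:gauss}). We also use that
\begin{equation}\label{eq:BY}
h_B'(N)/h_Y'(N)=(\kappa N+v+1)\ln\Big(1+\frac1{\kappa N+v}\Big)
\end{equation}
exceeds one and strictly decreases with $N$.

We need two known results.

\begin{theorem}[\cite{DP18}]\label{th:wehrl}
The heterodyne outcome of a finite-energy $n$-mode state $\rho$ has entropy at least $n+n\ln[g^{-1}(H(\rho)/n)+1]$.
\end{theorem}

\begin{theorem}[from \cite{GA26}]\label{th:GA}
For all $\kappa>1$, $N_B>0$, and $N>0$, every finite-energy $n$-mode state satisfies
\begin{equation}
H_F(\rho)-nh_F(N)\ge\frac{h_F'(N)}{g'(N)}\,[H_A(\rho)-ng(N)].
\end{equation}
\end{theorem}
Appendix~\ref{app:gauss} states the proposition of Gao and Adesso and deduces this form from it.

The new inequality holds under either of two conditions, each of which comes with a threshold $N_0$.
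\begin{enumerate}
\item[(A)] The number $N_0=110\,v^2\max\{6,\,1+2/v\}^6\,w/\kappa$ is at most one.
\item[(B)] $(\sqrt v+\sqrt w)^2(7\kappa+6w)<\kappa^2$. In this case $N_0$ is a sufficiently large constant depending only on $\kappa$ and $N_B$.
\end{enumerate}
For each fixed gain, (A) holds for small $N_B$, and then $N_0=O(N_B)$. For each fixed $N_B$, (B) holds for gain close to one.

\begin{theorem}\label{th:ent}
Assume (A) or (B), and let $N\ge N_0$. Then $r(N)=h_F'(N)/h_Y'(N)$ is at most one. For every $n$ and every finite-energy $n$-mode state,
\begin{equation}\label{eq:ent}
H_F(\rho)-nh_F(N)\ge r(N)\,[H_Y(\rho)-nh_Y(N)].
\end{equation}
\end{theorem}

In particular, $\theta_N^{\otimes n}$ minimizes the environment's entropy among all finite-energy inputs with the same $H_Y$. The proof occupies Appendices~\ref{app:gauss}--\ref{app:finish}.

\section{Trading quantum and classical resources}
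\label{sec:trade}

Let $C$, $Q$, and $E$ be the net rates of classical communication, quantum communication, and entanglement generation. The sender may use $N_S\in(0,\infty)$ photons per channel use on average. As in \cite{QW17}, our starting point is the energy-constrained form of the coding theorem of \cite{WH12}. It says that the capacity region $\mathcal C$ is the closure of the set of triples satisfying
\begin{align}
n(C+2Q)&\le H_B(\bar\rho)+\Ex_x[H_A(\rho_x)-H_F(\rho_x)],\nonumber\\
n(Q+E)&\le \Ex_x[H_B(\rho_x)-H_F(\rho_x)],\label{eq:region}\\
n(C+Q+E)&\le H_B(\bar\rho)-\Ex_xH_F(\rho_x),\nonumber
\end{align}
for some $n$ and some ensemble of $n$-mode states whose average $\bar\rho$ has $\langle\hat n\rangle\le nN_S$.

\subsection{Achievable rate region}

Write $J=h_B-h_F$ for the thermal coherent information, so that $J(0)=0$. Let $\mathcal R(N)$ be the region
\begin{align}
C+2Q&\le h_B(N_S)+g(N)-h_F(N),\label{eq:R1}\\
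Q+E&\le J(N),\label{eq:R2}\\
C+Q+E&\le h_B(N_S)-h_F(N),\label{eq:R3}
\end{align}
and let $\mathcal G$ be the union of $\mathcal R(N)$ over $0\le N\le N_S$.

The ensemble of \cite{WHG12} shows that $\mathcal G\subseteq\mathcal C$. It consists of $\theta_N$ displaced by Gaussian noise of variance $N_S-N$. Its average is $\theta_{N_S}$, and displacements change none of the entropies. At $N_B=0$ we have $h_F(N)=g(\bar\kappa(N+1))$, and $\mathcal G$ is the capacity region found in \cite{QW17}.

\subsection{Outer bound for the capacity region}

\begin{theorem}\label{th:main}
Assume (A) or (B), and let $J_-$ be the minimum of $J$ on $[0,N_0]$. For every $N_S$:
\begin{enumerate}
\item[(i)] $\mathcal C$ and $\mathcal G$ coincide outside the slab $J_-<Q+E<J(N_0)$, whose width is at most $\kappa\ln(1+1/v)\,N_0$.
\item[(ii)] If $(C,Q,E)\in\mathcal C$, then $(C,Q,E-\Delta)\in\mathcal G$, where $\Delta=\frac12(v+1)\ln(1+1/v)\,N_0^2$.
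\item[(iii)] $\mathcal C$ and $\mathcal G$ coincide in the half-space $C\ge h_B(N_S)-h_B(0)$. This part needs neither (A) nor (B).
\end{enumerate}
\end{theorem}

\begin{proof}
Take $(C,Q,E)\in\mathcal C$ and a sequence of ensembles whose regions \eqref{eq:region} approach it. The energy constraint bounds $\Ex_xH_X(\rho_x)/n$ for $X=A,B,F,Y$. Along a subsequence these averages converge to limits $\bar H_X$. Thermal states maximize entropy at given energy, so $H_B(\bar\rho)\le nh_B(N_S)$, and
\begin{equation}\label{eq:lim}
C+2Q\le h_B(N_S)+\bar H_A-\bar H_F,\quad Q+E\le\bar H_B-\bar H_F,\quad C+Q+E\le h_B(N_S)-\bar H_F.
\end{equation}
Define $N_A$ and $N_Y$ by $g(N_A)=\bar H_A$ and $h_Y(N_Y)=\bar H_Y$. The energy constraint gives $N_Y\le N_S$.

Apply Theorem~\ref{th:wehrl} to the output. Apply it also to the input, followed by the classical entropy power inequality. For each state of the ensemble we get
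\begin{equation}
\frac{H_Y}n\ge1+\ln\frac{g^{-1}(H_B/n)+1}\kappa,\qquad \frac{H_Y}n\ge1+\ln[g^{-1}(H_A/n)+\xi].
\end{equation}
For $c\ge1$ the function $\ln[g^{-1}(\cdot)+c]$ is convex, because its slope $[(N+c)\ln(1+1/N)]^{-1}$ increases with $N$. Averaging therefore gives
\begin{equation}
0\le N_A\le N_Y,\qquad \bar H_B\le h_B(N_Y).
\end{equation}
Theorem~\ref{th:GA} at $N=N_A$ gives $\bar H_F\ge h_F(N_A)$. If $N_A=0$, the same bound follows by letting $N\to0$ and using $h_F'\le g'$.

Let $N_*$ be the largest number in $[N_A,N_Y]$ with $h_F(N_*)\le\bar H_F$. By \eqref{eq:lim}, inequalities \eqref{eq:R1} and \eqref{eq:R3} hold at $N_*$, so only \eqref{eq:R2} is in question. If $C\ge h_B(N_S)-h_B(0)$, then \eqref{eq:R3} gives $Q+E\le h_B(0)-h_F(N_*)\le J(N_*)$. This proves (iii).

If $N_*=N_Y$, then \eqref{eq:R2} follows from \eqref{eq:lim}, and the triple lies in $\mathcal G$. By Theorem~\ref{th:ent} at $N=N_Y$, this is the case whenever $N_Y\ge N_0$.

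There remains the case $N_*<N_Y<N_0$, in which $\bar H_F=h_F(N_*)$. Theorem~\ref{th:ent} at $N_0$ gives
\begin{equation}\label{eq:tan}
\bar H_F\ge h_F(N_0)-r(N_0)[h_Y(N_0)-h_Y(N_Y)].
\end{equation}
Since $r(N_0)\le1$ and $h_B-h_Y$ is strictly increasing,
\begin{equation}\label{eq:below}
Q+E\le\bar H_B-\bar H_F\le h_B(N_Y)-h_Y(N_Y)+h_Y(N_0)-h_F(N_0)<J(N_0).
\end{equation}
A triple outside the slab must then have $Q+E\le J_-\le J(N_*)$, and so it lies in $\mathcal R(N_*)$. The width of the slab is at most $h_B(N_0)-h_B(0)\le h_B'(0)N_0$. This proves (i).

For (ii), concavity gives $h_F(N_*)-h_F(N_0)\le r(N_0)(z-1)$, where $z=(N_*+\xi)/(N_0+\xi)<1$. Inserting this in \eqref{eq:tan} yields
\begin{equation}
h_Y(N_Y)-h_Y(N_*)\le z-1-\ln z\le\frac{(1-z)^2}{2z}\le\frac{N_0^2}2 .
\end{equation}
By \eqref{eq:BY}, $h_B(N_Y)-h_B(N_*)\le\Delta$. Hence $Q+E-\Delta\le J(N_*)$.
\end{proof}

Part (iii) determines the classical capacity with limited entanglement assistance \cite{Sh04} at every noise level. It is a short consequence of \cite{GA26}. Parts (i) and (ii) need Theorem~\ref{th:ent}, as does the following trade-off between bits and qubits.

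\begin{corollary}\label{cor:CQ}
Assume (A) or (B), and let $N_0\le N\le N_S$. At $E=0$ and $Q=J(N)$, the largest achievable classical rate is
\begin{equation}
C=g(\kappa N_S+v)-g(\kappa N+v).
\end{equation}
The energy-constrained quantum capacity is $J(N_S)$.
\end{corollary}

\begin{proof}
The stated triple lies in $\mathcal R(N)$, because $J(N)\le g(N)$ by the Araki--Lieb inequality. For the converse, $J'=h_B'-rh_Y'>0$ on $[N_0,\infty)$. Applying \eqref{eq:tan} and \eqref{eq:below} to a thermal state shows that $J<J(N_0)$ on $[0,N_0)$. By part (i), an achievable triple with $E=0$ and $Q=J(N)$ thus lies in some $\mathcal R(N')$ with $N'\ge N$. Now \eqref{eq:R3} gives the bound on $C$. Part (i) also excludes $Q>J(N_S)$.
\end{proof}

\subsection{Comparison with time sharing and the small $N_B$ limit}

Apply \eqref{eq:ent} at $N$ to $\theta_{N'}$ and at $N'$ to $\theta_N$, and add the results. This shows that $r$ is nondecreasing on $[N_0,\infty)$. By \eqref{eq:BY},
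\begin{equation}\label{eq:mono}
h_F'/h_B'\ \text{is strictly increasing on }[N_0,\infty).
\end{equation}
The curve in Corollary~\ref{cor:CQ} has slope $dQ/dC=h_F'/h_B'-1$. It is therefore strictly concave, and it beats time sharing between any two of its points.

Inside the slab, one might hope that time sharing suffices to complete the picture. It does not.

\begin{theorem}\label{th:slab}
Fix $\kappa>3$, $N_S>0$, and $c\in(2\kappa,\kappa\bar\kappa)$. For all sufficiently small $N_B>0$, the region $\mathcal C$ contains a triple $(C,Q,0)$ outside the closed convex hull of $\mathcal G$, with
\begin{equation}
Q=(1+o(1))\,c\,\frac{\bar\kappa}{\kappa}\ln\Big(\frac\kappa{\bar\kappa}\Big)N_B\qquad\text{as }N_B\to0.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:slab}. For $\kappa>3$, the width $O(N_B)$ in Theorem~\ref{th:main} thus has the correct order. Zhuang found a related non-Gaussian advantage for the low-energy quantum capacity of the thermal attenuator \cite{Zh26}.

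\section{Discussion}
\label{sec:disc}

The constant in (A) is not optimized, and the range it certifies is small. At $\kappa=2$ it covers $N_B\le3.8\times10^{-7}$, with $N_0\approx2.6\times10^6N_B$. A room-temperature bath at $1550$ nm has $N_B\approx4\times10^{-14}$. For that bath the slab is about $2\times10^{-7}$ bits wide at most, and $\Delta$ is about $10^{-14}$ bits. Condition (B) allows much larger noise, for example $N_B=0.1$ at $\kappa=1.08$, but we give no numerical value of $N_0$ for it.

The proofs of Theorems~\ref{th:ent} and \ref{th:main} use only $\kappa>0$, $v>0$, and $w=v+1-\kappa>0$. Under (B) they therefore also cover two other families. The additive-noise channel has $\kappa=1$ and $v=w$. The thermal attenuator of transmissivity $\kappa$ has $v=(1-\kappa)N_B$ and $w=(1-\kappa)(N_B+1)$.

\section{Conclusion}
\label{sec:conc}

For every gain and sufficiently weak thermal noise, displaced thermal states achieve the trade-off capacity region of the amplifier outside a slab of width $O(N_B)$. Inside the slab they lose at most $O(N_B^2)$, and for $\kappa>3$ they do lose something. The exact region inside the slab remains open. So does the largest noise level at which \eqref{eq:ent} holds for a given $N$. At high noise we have only part (iii) of Theorem~\ref{th:main}, and the rest of the region is left for future work.

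\appendix

\section{Gaussian identities}
\label{app:gauss}

The amplifier is a pure-loss channel of transmissivity $\ell=1/\xi$ followed by a quantum-limited amplifier of gain $1+v$ \cite{CGH06}. We consider all such cascades together with a reference input $\theta_N$. They are labeled by
\begin{equation}
P=(\ell,v,N)\in(0,1)\times(0,\infty)^2,
\end{equation}
and we put $\kappa=\ell(1+v)$, $w=(1-\ell)(1+v)$, and $\xi=1/\ell$.

The complement of a quantum-limited amplifier measures and prepares, which gives the following description of $F=F_1F_2$. The mode $F_2$ is the reflected beam. The transmitted beam is heterodyned, with outcome $y=\sqrt\ell\,Y$, and $F_1$ is prepared in the coherent state $|\sqrt v\,\bar y\rangle$.

Take the input $\theta_N$ and let $\mathbf f=(\hat f_1^\dagger,\hat f_2)^T$. The matrix with entries $(1-s)\langle\mathbf f_j^\dagger\mathbf f_i\rangle+s\langle\mathbf f_i\mathbf f_j^\dagger\rangle$ is
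\begin{equation}
\Gamma_s=Nuu^T+\operatorname{diag}(v+1-s,\,s),\qquad u=(\sqrt{v\ell},\sqrt{1-\ell})^T .
\end{equation}
A two-mode squeezer $S$ turns the state of $F$ into $\theta_{n_1}\otimes\theta_{n_2}$, so that $S\Gamma_sS^T=\operatorname{diag}(n_1+1-s,\,n_2+s)$. Determinants at $s=0$ and $s=1$ give
\begin{equation}\label{eq:det}
n_2(n_1+1)=wN,\qquad n_1(n_2+1)=v(N+1).
\end{equation}
Hence $n_1,n_2>0$, and the state is faithful. Displacing the input by $\alpha$ displaces $S\mathbf f$ by $\alpha Su$. With $\tau_j=(Su)_j^2$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:k}
k(s):=u^T\Gamma_s^{-1}u=\frac{\tau_1}{n_1+1-s}+\frac{\tau_2}{n_2+s}=\frac1{N+\chi(s)},\qquad \chi(s)=s+\frac{\kappa s(1-s)}{(1-s)w+sv}.
\end{equation}

For $X=A,B,F,Y$, let $D_X(\rho)$ be the relative entropy between the states of $X$ produced by $\rho$ and by $\theta_N^{\otimes n}$. Then (compare \cite[Lemma 1]{Pi26})
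\begin{equation}\label{eq:cross}
D_X(\rho)=nh_X(N)+h_X'(N)(\langle\hat n\rangle_\rho-nN)-H_X(\rho).
\end{equation}
Indeed, the logarithm of the reference output is quadratic, so by phase covariance the cross entropy is affine in $\langle\hat n\rangle_\rho$. Its value and slope are fixed by the fact that $D_X(\theta_{N'}^{\otimes n})\ge0$ vanishes at $N'=N$.

If $\rho$ has mean $\mu\in\mathbb C^n$ and $\rho^\circ$ is its centered version, \eqref{eq:cross} gives
\begin{equation}\label{eq:center}
D_X(\rho)=D_X(\rho^\circ)+h_X'(N)|\mu|^2 .
\end{equation}
Evaluating this on a displaced thermal state, in the normal modes, shows that
\begin{equation}\label{eq:hF}
h_F'(N)=\sum_j\tau_j\ln(1+1/n_j)=\int_0^1k(s)\,ds,\qquad h_F''(N)=-\int_0^1k(s)^2\,ds .
\end{equation}
Thus $h_F$ is increasing and concave. Also $h_F'\le g'$, because $\chi(s)\ge s$.

\medskip
\begin{proof}[Proof of Theorem~\ref{th:GA}]
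Proposition 2 of \cite{GA26} states the following. Let $\Phi$ be a Gaussian unitary followed by a partial trace. Let $\sigma\propto e^{-H_\sigma}$ and $\tau=\Phi(\sigma)\propto e^{-H_\tau}$ be faithful centered Gaussian states. If $\lambda>0$ and the quadratic operator $\lambda H_\sigma-\Phi^*H_\tau$ has a positive definite real coefficient matrix, then $D(\Phi(\rho)\|\tau)\le\lambda D(\rho\|\sigma)$ for every finite-energy $\rho$.

Dilate $(\N^c)^{\otimes n}$ with $2n$ vacuum modes, and replace each vacuum by $\theta_\delta$. Take $\sigma=\theta_N^{\otimes n}\otimes\theta_\delta^{\otimes2n}$ and $\lambda>h_F'(N)/g'(N)$. As $\delta\to0$, the coefficient matrix of $\Phi^*H_\tau$ converges, because the limiting output is faithful. By \eqref{eq:cross}, its input block tends to that of $h_F'(N)\hat n$. The ancillary coefficient $g'(\delta)$ of $H_\sigma$ diverges, so the hypothesis holds for small $\delta$.

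Apply the proposition to $\rho\otimes\theta_\delta^{\otimes2n}$ and let $\delta\to0$. Lower semicontinuity gives $D_F\le\lambda D_A$. Now let $\lambda$ decrease to $h_F'/g'$ and use \eqref{eq:cross}, in which the energy terms cancel.
\end{proof}

Let $\eta(P)\in[0,\infty]$ be the least constant such that $D_F\le\eta(P)D_Y$ for all $n$ and all finite-energy inputs. Displaced thermal states give
\begin{equation}\label{eq:reta}
\eta(P)\ge r(P):=\frac{h_F'(N)}{h_Y'(N)}=(N+\xi)\int_0^1k(s)\,ds .
\end{equation}
By \eqref{eq:cross}, inequality \eqref{eq:ent} is the statement $\eta(P)=r(P)$.

It is convenient to label $P$ by the equivalent coordinates
\begin{equation}
m=v(1+\ell N),\qquad a=\ell N,\qquad \nu=\frac{(1-\ell)N}{1+\ell N}.
\end{equation}
For $0<t\le1$, let $P_t$ have coordinates $(tm,ta,\nu)$. Put $b_s=\nu/(\nu+s)$ and $L_s=m/(1-s)+ab_s$. Substitution gives
\begin{equation}
1+\frac N{\chi(s)}=\frac{(1+a)(1+L_s)}{(1-b_s)[1+L_s+a(1-b_s)]}.
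\end{equation}
Solving for $\chi$ and replacing $(m,a)$ by $(tm,ta)$, we find that $(N+\xi)k(s)$, evaluated at $P_t$, equals
\begin{equation}\label{eq:Rt}
R_t(s)=1+\frac{b_s}{ta}-\frac{(1-b_s)^2}{1+tL_s}.
\end{equation}

\section{Localization}
\label{app:loc}

\begin{lemma}\label{lem:loc}
For every $P$ and every $0<t\le1$,
\begin{equation}
\eta(P)\le\max\{r(P),\,\eta(P_t)\}.
\end{equation}
\end{lemma}

\begin{proof}
We first prove the weaker bound
\begin{equation}\label{eq:step}
\eta(P)\le\max\{r(P_t)+t^{-1}-1,\ \eta(P_t)\}.
\end{equation}
We may assume that $t<1$ and $\eta(P_t)<\infty$. Choose $\delta\in(0,\ell)$ with $t=(1-\delta/\ell)/(1+\delta N)$. Then $P_t=(\ell',v',N')$, where
\begin{equation}\label{eq:tap}
\ell'=\frac{\ell-\delta}{1-\delta},\qquad v'=v\Big(1-\frac\delta\ell\Big),\qquad N'=\frac{(1-\delta)N}{1+\delta N}.
\end{equation}

Tap a fraction $\delta$ of every input mode and heterodyne it. Let $z$ be the outcome, with density $p$ for the input $\rho$ and $p_0$ for the reference. Given $z$, the reference leaves the remaining modes in a displaced copy of $\theta_{N'}^{\otimes n}$. Undo this displacement. Let $\rho_z$ be the resulting conditional state for the input $\rho$, and let $\mu_z$ be its mean. Almost every $\rho_z$ has finite energy.

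Send the remaining modes, before the displacement is undone, through a beam splitter of transmissivity $\ell'$. Heterodyne the transmitted beam, with outcome $y'$. Equivalently, we could first reflect the fraction $1-\ell$ and then divide the rest between the two detectors. Hence $(z,y')$ is a rotation of $y$ together with an independent standard Gaussian vector, and
\begin{equation}
y=\sqrt{\delta/\ell}\,z+\sqrt{1-\delta/\ell}\,y'.
\end{equation}
Given $z$, the system $F$ is therefore the environment of the cascade $(\ell',v')$, up to a displacement that depends only on $z$.

Put $d=D(p\|p_0)$, and mark relative entropies at $P_t$ by a superscript $t$. The chain rule and data processing give
\begin{equation}
D_Y(\rho)=d+\Ex D^t_Y(\rho_z),\qquad D_F(\rho)\le d+\Ex D^t_F(\rho_z).
\end{equation}
Let $U=\Ex|\mu_z|^2/(N'+1/\ell')$ and $V=\Ex D^t_Y(\rho_z^\circ)$. By \eqref{eq:center},
\begin{equation}\label{eq:UV}
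D_Y(\rho)=d+U+V,\qquad D_F(\rho)\le d+r(P_t)U+\eta(P_t)V .
\end{equation}

To bound $d$, write $z=\sqrt\delta X+\sqrt{1-\delta}\,G$, where $X$ is the heterodyne outcome of $\rho$ and $G$ is an independent standard Gaussian vector. Heterodyning the remaining modes would give $\sqrt{1-\delta}X-\sqrt\delta\,G$. Since $\Ex[G|z]=-\sqrt{1-\delta}\,\partial_{\bar z}\ln p$, their conditional mean is $\sqrt{(1-\delta)/\delta}\,(z+\partial_{\bar z}\ln p)$. Subtracting the same expression for the reference gives
\begin{equation}
\mu_z=\sqrt{(1-\delta)/\delta}\;\partial_{\bar z}\ln(p/p_0).
\end{equation}
The density $p_0$ is Gaussian with variance $1+\delta N$. The Gaussian logarithmic Sobolev inequality \cite{Gr75} now yields
\begin{equation}
d\le(1+\delta N)\,\Ex|\partial_{\bar z}\ln(p/p_0)|^2=\frac{\delta(1+\ell N)}{\ell-\delta}\,U=(t^{-1}-1)U .
\end{equation}
Together with \eqref{eq:UV}, this proves \eqref{eq:step}.

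Since $(P_t)_{t'}=P_{tt'}$, we can apply \eqref{eq:step} $j$ times with ratio $t^{1/j}$. Letting $j\to\infty$ gives
\begin{equation}
\eta(P)\le\max\Big\{\max_{t\le t'\le1}r(P_{t'}),\ \eta(P_t)\Big\}.
\end{equation}
By \eqref{eq:Rt},
\begin{equation}
t^2\frac{d}{dt}r(P_t)=\int_0^1\Big[(1-b_s)^2L_s\Big(\frac t{1+tL_s}\Big)^2-\frac{b_s}a\Big]ds
\end{equation}
increases with $t$. The derivative can thus change sign only from negative to positive, and the inner maximum is attained at an endpoint. The lemma follows because $r(P_t)\le\eta(P_t)$.
\end{proof}

\section{A comparison with a wasteful constant}
\label{app:crude}

Write $\langle\!\langle f\rangle\!\rangle=\int_0^1f(s)\,ds/(\pi\sqrt{s(1-s)})$, so that $\langle\!\langle1/(x+s)\rangle\!\rangle=1/\sqrt{x(x+1)}$. Define $\omega(P)$ and $\varrho(P)$ by
\begin{equation}\label{eq:omega}
\frac1{N+\omega}=\sum_j\frac{\tau_j}{\sqrt{n_j(n_j+1)}}=\langle\!\langle k\rangle\!\rangle,\qquad \varrho=\frac{N+\xi}{N+\omega}.
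\end{equation}

\begin{lemma}\label{lem:crude}
If $1<p<2$ and $\omega\ge1+\xi\,\frac{p+1}{p-1}$, then
\begin{equation}
\eta(P)\le\frac{2\varrho}{2-p+p\varrho}.
\end{equation}
\end{lemma}

Steps 1 and 2 below are variants of the Gaussian identity and the inverse-operator inequality in \cite[Lemmas 2--4]{Pi26}. Step 3 replaces the complex interpolation used there. It gives a classical receiver and a constant below one.

\medskip
\begin{proof}
Let $\G_t=e^{t\nabla^2/4}$ be convolution with Gaussian noise of variance $t$ on $\mathbb C^n$. Let $\|\cdot\|_{q,t}$ be the $L^q$ norm for the centered Gaussian measure of variance $t$. For $t\ge1$ define the unital completely positive map
\begin{equation}
\Q_t(f)=\int(\G_{t-1}f)(x)\,|x\rangle\langle x|\,\frac{d^{2n}x}{\pi^n}.
\end{equation}
Thus $\Tr[\rho\,\Q_\xi(f)]=\Ex f(Y)$. Put $\Phi=(\N^c)^{\otimes n}$ and $\sigma=\Phi(\theta_N^{\otimes n})$.

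\emph{Step 1: replacing an observable on $F$ by a function.} Let $T$ be a self-adjoint finite linear combination of displacement operators on $F$. The map $\Phi^*$ sends displacement operators to multiples of displacement operators. The map $\Q_\omega$ sends plane waves to nonzero multiples of them. Hence $\Phi^*(T)=\Q_\omega(\varphi)$ for a real trigonometric polynomial $\varphi$. We claim that
\begin{equation}\label{eq:L2}
\|\varphi\|_{2,N+\omega}^2\le\Tr[\sigma T^2].
\end{equation}

The state $\theta_x$ displaced by $\gamma$ is $\theta_{x,\gamma}=e^{-|\gamma|^2/(x+1)}e^{\gamma\hat a^\dagger/(x+1)}\theta_xe^{\bar\gamma\hat a/(x+1)}$. Commuting the powers of $\theta_x$ through the exponentials gives
\begin{equation}\label{eq:gram}
\Tr[\theta_x^{-1/2}\theta_{x,\gamma}\theta_x^{-1/2}\theta_{x,\gamma'}]=\exp\frac{2\operatorname{Re}\bar\gamma\gamma'}{\sqrt{x(x+1)}}.
\end{equation}
Let $\sigma_\alpha$ be the output of $\Phi$ on $\theta_N^{\otimes n}$ displaced by $\alpha$. By \eqref{eq:omega} and \eqref{eq:gram}, the Hilbert--Schmidt operators $K_\alpha=\sigma^{-1/4}\sigma_\alpha\sigma^{-1/4}$ have inner products $\exp[2\operatorname{Re}\bar\alpha\cdot\alpha'/(N+\omega)]$.

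The functions $l_\alpha(x)=\exp[(2\operatorname{Re}\bar\alpha\cdot x-|\alpha|^2)/(N+\omega)]$ have the same inner products in the real Gaussian $L^2$ space of variance $N+\omega$, and their span is dense in it. Moreover,
\begin{equation}
\langle\varphi,l_\alpha\rangle=\Tr[T\sigma_\alpha]=\Tr[\sigma^{1/4}T\sigma^{1/4}K_\alpha].
\end{equation}
Therefore $\|\varphi\|^2_{2,N+\omega}\le\Tr[\sigma^{1/2}T\sigma^{1/2}T]$, and the Cauchy--Schwarz inequality gives \eqref{eq:L2}.

\emph{Step 2: a reverse Jensen inequality.} Let $f$ be smooth and bounded below by a positive constant, and suppose that $f$ and all its derivatives are bounded. Put $f_*=(\G_{\omega-\xi}f^p)^{1/p}$. We claim that
\begin{equation}\label{eq:harnack}
\ln\Q_\omega(f)\le\Q_\xi(\ln f_*).
\end{equation}
Let $c=2/(p-1)$. For $0\le t\le\xi$ and $y\in\mathbb C^n$, set
\begin{equation}
f_t=(\G_{ct}f^p)^{1/p},\qquad \mathcal M(\cdot)=D(y)^\dagger\Q_{\omega-(1+c)t}(\cdot)D(y),\qquad M(t,y)=\mathcal M(f_t),
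\end{equation}
where $D(y)$ is the displacement operator. The hypothesis says that $\omega-(1+c)\xi\ge1$, so $\mathcal M$ is unital and completely positive. Both $M$ and $M^{-1}$ are smooth in operator norm, with bounded derivatives.

Let $\partial_i$ denote the $2n$ real partial derivatives. We have $\partial_tf_t=\frac c4\nabla^2f_t+\frac12|\nabla f_t|^2/f_t$, and so
\begin{equation}
\big(\partial_t+\tfrac14\nabla_y^2\big)M=\tfrac12\sum_i\mathcal M\big((\partial_if_t)^2/f_t\big)\ge\tfrac12\sum_i(\partial_iM)M^{-1}(\partial_iM).
\end{equation}
For the inequality, apply $\mathcal M$ to the positive matrix with rows $(f_t,\,\partial_if_t)$ and $(\partial_if_t,\,(\partial_if_t)^2/f_t)$, and take the Schur complement. It follows that
\begin{equation}
\big(\partial_t+\tfrac14\nabla_y^2\big)M^{-1}=M^{-1}\Big[\tfrac12\sum_i(\partial_iM)M^{-1}(\partial_iM)-\big(\partial_t+\tfrac14\nabla_y^2\big)M\Big]M^{-1}\le0 .
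\end{equation}
Hence $\Ex M(t,G_t)^{-1}$ decreases with $t$, where $G_t$ is centered Gaussian with variance $t$.

For bounded $Z$ we have $\Ex D(G_\xi)^\dagger ZD(G_\xi)=\Q_\xi(y\mapsto\langle y|Z|y\rangle)$, since both sides have the same expectation in every coherent state. Take $Z=M(\xi,0)^{-1}$. Two applications of Jensen's inequality give
\begin{equation}
\langle y|Z|y\rangle\ge\frac1{(\G_{\omega-(1+c)\xi}f_\xi)(y)}\ge\frac1{f_*(y)}.
\end{equation}
Comparing $t=0$ with $t=\xi$ now gives $\Q_\omega(f)^{-1}\ge\Q_\xi(1/f_*)$. The logarithm is operator monotone and operator concave, so \eqref{eq:harnack} follows.

\emph{Step 3: relative entropies.} Let $T$ be as in Step 1 and bounded below by a positive constant. Put $f=\sqrt{\varphi^2+\delta^2}$ with $\delta>0$, and $q=p+(2-p)/\varrho$. Since $\Phi^*(T)\le\Q_\omega(f)$, the operator Jensen inequality, \eqref{eq:harnack}, and the Gibbs variational principle give
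\begin{equation}
\Tr[\Phi(\rho)\ln T]\le\Tr[\rho\ln\Q_\omega(f)]\le\Ex\ln f_*(Y)\le\frac{D_Y(\rho)}q+\ln\|f_*\|_{q,N+\xi}.
\end{equation}

Nelson's theorem \cite{Ne73} says that conditional expectation between Gaussian vectors with squared correlation $\varrho$ is a contraction from $L^{q_1}$ to $L^{q_2}$ when $q_1-1\ge\varrho(q_2-1)$. The operator $\G_{\omega-\xi}$ is such a conditional expectation, between the variances $N+\omega$ and $N+\xi$. Applying the theorem to $f^p$ with $q_1=2/p$ and $q_2=q/p$ gives $\|f_*\|_{q,N+\xi}\le\|f\|_{2,N+\omega}$. Let $\delta\to0$ and use \eqref{eq:L2}:
\begin{equation}\label{eq:meas}
\Tr[\Phi(\rho)\ln T^2]-\ln\Tr[\sigma T^2]\le\frac2q\,D_Y(\rho).
\end{equation}
This extends to every bounded positive invertible $T$. Indeed, Kaplansky's density theorem approximates $T$ strongly by operators of the kind in Step 1 with the same spectral bounds, and continuous functional calculus respects such limits.

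The left side of \eqref{eq:meas} is the variational expression for the measured relative entropy \cite{BFT17}. To reach $D_F$, apply \eqref{eq:meas} to $\rho^{\otimes j}$. The quantum Stein lemma \cite{HP91} supplies projections $\Pi_j$ with
\begin{equation}
\Tr[\Phi(\rho)^{\otimes j}\Pi_j]\to1,\qquad \liminf_j j^{-1}\ln(1/e_j)\ge D_F(\rho),\qquad e_j=\Tr[\sigma^{\otimes j}\Pi_j].
\end{equation}
In infinite dimensions this follows by finite-rank compression and lower semicontinuity. With $T^2=\Pi_j+e_jI$, the left side of \eqref{eq:meas} is at least $\Tr[\Phi(\rho)^{\otimes j}\Pi_j]\ln(1/e_j)-\ln2$. Dividing by $j$ and letting $j\to\infty$ gives $D_F\le(2/q)D_Y$, which is the claim.
\end{proof}

\section{Proof of Theorem~\ref{th:ent}}
\label{app:finish}

It suffices to find, for each $N\ge N_0$, some $t\in(0,1]$ with
\begin{equation}\label{eq:goal}
\eta(P_t)\le\frac{2m}{2m+1}.
\end{equation}
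Indeed, \eqref{eq:Rt} gives $R_1(s)\ge m/(m+1-s)$, so $r(P)\ge2m/(2m+1)$ by Jensen's inequality. Lemma~\ref{lem:loc} and \eqref{eq:reta} then give $\eta(P)=r(P)$. Furthermore, \eqref{eq:Rt} shows that $t[r(P_t)-1]$ decreases with $t$. Since $r(P_t)\le\eta(P_t)<1$ at the chosen $t$, we also get $r(P)<1$.

\emph{Condition (A).} From \eqref{eq:Rt},
\begin{equation}
R_t(s)\le\frac{tm}{tm+1-s}+\frac{(1+ta)^2}{ta}\,b_s,\qquad\text{so}\qquad \varrho(P_t)=\langle\!\langle R_t\rangle\!\rangle\le\sqrt{tm}+\frac{(1+ta)^2}{ta}\sqrt\nu .
\end{equation}
Put $\epsilon=w/\kappa$, so that $\nu=\epsilon a/(1+a)$, and choose
\begin{equation}
\varrho_0=\min\Big\{\frac16,\frac v{v+2}\Big\},\qquad t_0=\frac{4\varrho_0^2}{9v}\le\frac1{27},\qquad t=\frac{t_0}{1+a}.
\end{equation}
Condition (A) says that $N_0=110v^2\epsilon/\varrho_0^6\le1$, which forces $\epsilon<0.01$. For $N\ge N_0$ we therefore have
\begin{equation}
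\frac{\epsilon(1+a)}a=\frac{\epsilon(N+\xi)}N\le\frac{2.01\,\epsilon}{N_0}\le\frac{\varrho_0^6}{54v^2}.
\end{equation}
It follows that
\begin{equation}
\varrho(P_t)\le\sqrt{t_0v}+\frac{(1+t_0)^2}{t_0}\sqrt{\frac{\epsilon(1+a)}a}\le\Big[\frac23+\Big(\frac{28}{27}\Big)^2\frac9{4\sqrt{54}}\Big]\varrho_0<\varrho_0 .
\end{equation}
At $P_t$, the bound $\varrho\le1/6$ implies $\omega\ge6\xi\ge1+5\xi$. Lemma~\ref{lem:crude} applies with $p=3/2$ and gives
\begin{equation}
\eta(P_t)\le\frac{4\varrho_0}{1+3\varrho_0}\le\frac{2v}{2v+1}\le\frac{2m}{2m+1}.
\end{equation}

\emph{Condition (B).} The function $\chi$ is bounded, locally uniformly in $(\ell,v)$. By \eqref{eq:k} and \eqref{eq:omega}, as $N\to\infty$,
\begin{equation}
\omega\to\langle\!\langle\chi\rangle\!\rangle=\frac12+\frac\kappa{2(\sqrt v+\sqrt w)^2},
\end{equation}
again locally uniformly. Condition (B) says exactly that this limit exceeds $1+3\xi$. Fix $p<2$ such that it exceeds $1+\xi(p+1)/(p-1)$.

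For $N>N_1$, the choice $\delta=(N-N_1)/[N(N_1+1)]$ in \eqref{eq:tap} gives $N'=N_1$ and $\delta<1/N_1$. If we fix $N_1$ large enough, $P_t$ thus satisfies the hypothesis of Lemma~\ref{lem:crude} for every $N>N_1$. At $P_t$ we then have $\omega\ge3\xi$, so $\varrho(P_t)\le(N_1+1)/(N_1+3)$. The lemma bounds $\eta(P_t)$ by a constant below one that does not depend on $N$. Since $m\to\infty$ with $N$, \eqref{eq:goal} holds for all large $N$. \rule{0.5em}{0.5em}

\section{Proof of Theorem~\ref{th:slab}}
\label{app:slab}

Let $\epsilon=w/\kappa\to0$ at fixed $\kappa$. Condition (A) eventually holds, and $N_0/\epsilon$ is bounded and exceeds $c$. Put
\begin{equation}
N=c\epsilon,\qquad \beta=h_F'(N)/h_B'(N),\qquad \Psi=h_F-\beta h_B .
\end{equation}

\emph{A supporting plane of $\mathcal G$.} At input photon number $x$, equation \eqref{eq:k} gives $k(0)=1/x$ and $k(1)=1/(x+1)$. Together with \eqref{eq:det}, these imply, uniformly for $0<x\le N_0$,
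\begin{equation}\label{eq:asy}
n_1\to\bar\kappa,\qquad \tau_1\to\bar\kappa,\qquad n_2=(1+o(1))\,\epsilon x,\qquad \tau_2=(1+o(1))\,\epsilon .
\end{equation}
By \eqref{eq:hF}, $\beta\to\bar\kappa/\kappa$ and $J(N)=(1+o(1))N\ln(\kappa/\bar\kappa)$. The cross term in $\int k^2$ is $O(\epsilon\ln(1/\epsilon x))$, which is $o(1)\,\epsilon/x$ uniformly on this range. Since $h_B''\to-\kappa/\bar\kappa$, we obtain
\begin{equation}
h_F''(x)=-\frac{\bar\kappa}\kappa-(1+o(1))\frac\epsilon x,\qquad \Psi''(x)=\frac1\kappa-(1+o(1))\frac\epsilon x .
\end{equation}

Fix $c'>1$ with $2\kappa c'<c$. For small $\epsilon$ we have $\Psi''(x)\ge1/\kappa-c'\epsilon/x$ on $(0,N_0]$. Integrate from $N$, where $\Psi'$ vanishes, and use $\ln z\le z-1$. This gives $\Psi'(N_0)>0$ and
\begin{equation}
\Psi(x)-\Psi(N)\ge(x-N)^2\Big(\frac1{2\kappa}-\frac{c'}c\Big)\ge0\qquad(0\le x\le N_0).
\end{equation}
By \eqref{eq:mono}, $\Psi'$ stays positive beyond $N_0$, so $N$ minimizes $\Psi$ globally. Adding $\beta$ times \eqref{eq:R2} to $1-\beta$ times \eqref{eq:R3} shows that the closed convex hull of $\mathcal G$ satisfies
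\begin{equation}\label{eq:plane}
(1-\beta)C+Q+E\le(1-\beta)h_B(N_S)-\Psi(N).
\end{equation}

\emph{An ensemble that crosses the plane.} At input photon number $N$, let $\phi_j=\tau_j/\sqrt{n_j(n_j+1)}$ and $\phi_B=\kappa/\sqrt{(\kappa N+v)(\kappa N+v+1)}$. By \eqref{eq:asy},
\begin{equation}
\phi_1+\phi_2-\phi_B\to c^{-1/2}-(\kappa\bar\kappa)^{-1/2}>0 .
\end{equation}
Fix a small $\epsilon$. Let $\rho_\alpha$ be $\theta_N$ displaced by $\alpha>0$ with a uniformly random phase, and put $\rho=(1-q)\theta_N+q\rho_\alpha$.

Average \eqref{eq:gram} over both phases. This shows that the photon counts of $\theta_{x,\gamma}$ have $\chi^2$ divergence $I_0(2|\gamma|^2/\sqrt{x(x+1)})-1$ from those of $\theta_x$, where $I_0$ is the modified Bessel function. The receiver's state is diagonal in photon number, and relative entropy is at most the $\chi^2$ divergence. For the environment, count photons in the two normal modes and use data processing and Fatou's lemma. We get
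\begin{equation}
D_B(\rho)\le q^2I_0(2\phi_B\alpha^2),\qquad \liminf_{q\to0}\frac{D_F(\rho)}{q^2}\ge\frac{I_0(2\phi_1\alpha^2)I_0(2\phi_2\alpha^2)-1}2 .
\end{equation}
Since $\ln I_0(z)\sim z$ as $z\to\infty$, we can fix $\alpha$ so that $D_F(\rho)>D_B(\rho)$ for all small $q>0$.

Now displace $\rho$ by Gaussian noise of variance $V=N_S-N-q\alpha^2$, which is positive for small $\epsilon$ and $q$. The average state $\bar\rho$ has mean photon number $N_S$. Equation \eqref{eq:cross}, concavity of $h_B$, and data processing give
\begin{equation}
h_B(N_S)-H_B(\bar\rho)\le D(\N(\bar\rho)\|\N(\theta_{N+V}))\le D_B(\rho).
\end{equation}
The triple $C=H_B(\bar\rho)-H_B(\rho)$, $Q=H_B(\rho)-H_F(\rho)$, $E=0$ satisfies \eqref{eq:region}, because $H_B-H_F\le H_A$. By \eqref{eq:cross},
\begin{equation}
\beta H_B(\rho)-H_F(\rho)=-\Psi(N)+D_F(\rho)-\beta D_B(\rho).
\end{equation}
The triple therefore violates \eqref{eq:plane} by at least $D_F(\rho)-D_B(\rho)>0$. Finally, $Q\to J(N)$ as $q\to0$, which gives the stated rate. \rule{0.5em}{0.5em}

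\begin{thebibliography}{99}
\bibitem{WH12} M. M. Wilde and M.-H. Hsieh, The quantum dynamic capacity formula of a quantum channel, Quantum Inf. Process. \textbf{11}, 1431 (2012).
\bibitem{WHG12} M. M. Wilde, P. Hayden, and S. Guha, Quantum trade-off coding for bosonic communication, Phys. Rev. A \textbf{86}, 062306 (2012).
\bibitem{QW17} H. Qi and M. M. Wilde, Capacities of quantum amplifier channels, Phys. Rev. A \textbf{95}, 012339 (2017), arXiv:1605.04922.
\bibitem{DTG17} G. De Palma, D. Trevisan, and V. Giovannetti, Gaussian states minimize the output entropy of one-mode quantum Gaussian channels, Phys. Rev. Lett. \textbf{118}, 160503 (2017).
\bibitem{DP18} G. De Palma, The Wehrl entropy has Gaussian optimizers, Lett. Math. Phys. \textbf{108}, 97 (2018).
\bibitem{DP19} G. De Palma, New lower bounds to the output entropy of multi-mode quantum Gaussian channels, IEEE Trans. Inf. Theory \textbf{65}, 5959 (2019).
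\bibitem{OAI26} OpenAI, The entropy photon-number inequality, preprint, github.com/openai/math (2026).
\bibitem{BM26} S. Beigi and H. Mehrabi, From qubit tensorization to Gaussian optimizers in bosonic systems, arXiv:2610.28902.
\bibitem{GA26} Y. Gao and G. Adesso, Entanglement cost and classical capacity of multimode Gaussian states and channels, arXiv:2611.22915.
\bibitem{Bh26} S. Bhalerao, L. Lami, F. Leditzky, D. Leung, F. A. Mele, G. Smith, and M. Tomamichel, Single-letter quantum capacity of low-noise channels, arXiv:2612.22841.
\bibitem{MF26} H. Mao and K. Fang, arXiv:2612.20522.
\bibitem{Me26} F. A. Mele, G. Catalano, M. Fanizza, V. Giovannetti, and L. Lami, Bosonic quantum communication beyond the thermal threshold, arXiv:2607.27449v3.
\bibitem{Pi26} S. Pirandola, Exact quantum capacities of low-noise bosonic Gaussian channels, arXiv:2612.25094.
\bibitem{Zh26} Q. Zhuang, Near-optimality and exact optimality of thermal encoding over bosonic thermal-loss channels, arXiv:2612.27473.
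\bibitem{El13} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. \textbf{23}, 532 (2013).
\bibitem{CE22} Y. Chen and R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, arXiv:2203.04163.
\bibitem{GWSV11} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, Estimation in Gaussian noise: properties of the minimum mean-square error, IEEE Trans. Inf. Theory \textbf{57}, 2371 (2011).
\bibitem{HW01} A. S. Holevo and R. F. Werner, Evaluating capacities of bosonic Gaussian channels, Phys. Rev. A \textbf{63}, 032312 (2001).
\bibitem{Sh04} P. W. Shor, The classical capacity achievable by a quantum channel assisted by limited entanglement, arXiv:quant-ph/0402129.
\bibitem{CGH06} F. Caruso, V. Giovannetti, and A. S. Holevo, One-mode bosonic Gaussian channels: a full weak-degradability classification, New J. Phys. \textbf{8}, 310 (2006).
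\bibitem{Gr75} L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. \textbf{97}, 1061 (1975).
\bibitem{Ne73} E. Nelson, The free Markoff field, J. Funct. Anal. \textbf{12}, 211 (1973).
\bibitem{BFT17} M. Berta, O. Fawzi, and M. Tomamichel, On variational expressions for quantum relative entropies, Lett. Math. Phys. \textbf{107}, 2239 (2017).
\bibitem{HP91} F. Hiai and D. Petz, The proper formula for relative entropy and its asymptotics in quantum probability, Commun. Math. Phys. \textbf{143}, 99 (1991).
\end{thebibliography}

\end{document}
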